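# Lower Bounds on Payoff-Increasing Game Dynamics for Dominant Sets with Three Affinity Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much infection and immunization dynamics can gain from a better strategy selection function. We construct graphs on $n$ vertices with affinities in $\{0,K-1,K\}$, for an absolute constant $K$, and a starting state from which every payoff-increasing path is forced to carry out a prescribed reversible computation. From such a state, every selection function may need $2^{\Omega(n)}$ steps to reduce the gap to the optimal payoff by a certain constant factor. Moreover, deciding whether a vertex belongs to the only reachable dominant set is PSPACE-complete. If $K$ may grow as $O(\sqrt n)$, the hardness result and a $2^{n^{\Omega(1)}}$ lower bound hold from the barycenter and from all but a vanishing fraction of the simplex. On the other hand, some selection function always reaches an equilibrium in $O(2^n)$ steps, and for 0/1 affinities $n$ payoff-nondecreasing steps suffice.

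## 1 Introduction

A dominant set is a cluster of an edge-weighted graph that corresponds to a stable equilibrium of a two-player game [2]. To extract one, a population is usually placed at the barycenter of the simplex and evolved so that its average payoff increases. Rota Bulò, Bomze and Pelillo [1] introduced for this purpose the class of *infection and immunization dynamics* (InImDyn), with one member for each *strategy selection function*. For symmetric affinities they proved that every member increases the payoff, and they exhibited one whose steps take linear time. The latter is equivalent to the away-step Frank–Wolfe method [3].

The number of steps is not bounded in [1], and it depends on the selection function. The freedom here is considerable, since a selection function may return any infective mixed strategy and may use any amount of computation. One may therefore hope that some member of the class is always fast, at least when the affinities take few values.

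In this paper we show that three values, counting the zero diagonal, already rule this out. We build graphs in which the states of high payoff form an exponentially long channel containing a single equilibrium. A population that crosses the channel executes an arbitrary reversible computation, and the dominant set at the end records its outcome. Hence all payoff-increasing dynamics are slow on these graphs, and predicting the cluster that they extract is PSPACE-hard. For a prescribed starting state the three values are fixed, and the bound $2^{\Omega(n)}$ is optimal up to the constant in the exponent. For the barycenter and for random starting states the values are $O(\sqrt n)$, and the bound is $2^{n^{\Omega(1)}}$.

Long monotone paths are known in other settings. Jarre [4] proved that every polygonal descent path for a variant of Nesterov's quartic Chebyshev–Rosenbrock function has exponentially many segments; see [5] for nonsmooth variants. Bach et al. [6] gave an exponential bound for the active-set method under all pivot rules, for convex quadratic maximization over a specially constructed polytope. Finding *some* KKT point of a quadratic program is CLS-complete on the box [7] and on the simplex [8], and polynomially bounded coefficients are studied in [9]. For the replicator dynamics, Mehta et al. [10] showed that it is NP-hard to decide whether a given strategy survives with positive probability from a random start. We show that it is PSPACE-hard even to tell a survival probability near one from one near zero. In discrete local search, long paths and PSPACE-hard outcomes are classical [11], and long adaptive paths have been derived for fitness landscapes [12]. Those results need large weights, since local search on a quadratic function with bounded integer weights ends in polynomial time.

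Our construction borrows three ideas: the frequency-doubling chain of [4,5], the encoding of piecewise linear gates by quadratic penalties as in [7], and reversible computation [13,14]. The main new step is to allow feedback among the gates without creating equilibria along the way. The constants are large, and we make no attempt to optimize them.

## 2 Basics of Ascent Dynamics

Let $A$ be a symmetric $n\times n$ matrix, $\Delta$ the standard simplex, $\sigma(\mathbf x)$ the support of $\mathbf x\in\Delta$, and $\pi(\mathbf x)=\mathbf x^\top A\mathbf x$. We call $A$ an *affinity matrix* if it is nonnegative with zero diagonal. A state $\mathbf x$ is a (Nash) *equilibrium* if $(A\mathbf x)_i\le\pi(\mathbf x)$ for all $i$. Equivalently, it is a KKT point of the standard quadratic program (StQP) $\max_\Delta\pi$. We call $\mathbf x$ *dominant* if it is a strict local maximizer and $(A\mathbf x)_i<\pi(\mathbf x)$ for all $i\notin\sigma(\mathbf x)$. For an affinity matrix, the support of a dominant state is a dominant set [2].

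At a state $\mathbf x$ that is not an equilibrium, a selection function returns some $\mathbf y\in\Delta$ that is *infective*, i.e., $(\mathbf y-\mathbf x)^\top A\mathbf x>0$. InImDyn then moves to the maximizer of $\pi$ on the segment $[\mathbf x,\mathbf y]$. Its trajectories are therefore *ascent sequences*, by which we mean that

$$(\mathbf x^{(t+1)}-\mathbf x^{(t)})^\top A\mathbf x^{(t)}\ge0\quad\text{and}\quad\pi(\mathbf x^{(t+1)})\ge\pi(\mathbf x^{(t)}).\tag{1}$$

Since $\pi$ is quadratic, (1) implies $\pi\ge\pi(\mathbf x^{(t)})$ on the whole segment $[\mathbf x^{(t)},\mathbf x^{(t+1)}]$.

Let $\gamma(\mathbf x)=\max_\Delta\pi-\pi(\mathbf x)$ be the *gap* of $\mathbf x$, and suppose that $\gamma(\mathbf x)>0$. The *channel* $C(\mathbf x)$ is the connected component containing $\mathbf x$ of the set $\{\mathbf y\in\Delta:\gamma(\mathbf y)\le2\gamma(\mathbf x)\}$. A channel always contains an equilibrium, because a maximizer of $\pi$ over $C(\mathbf x)$ is a local maximizer over $\Delta$.

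We say that $\mathbf x$ is *forced to* $\mathbf x^*$ if $\mathbf x^*$ is the only equilibrium in $C(\mathbf x)$, is dominant, and has zero gap. We denote by $L(\mathbf x)$ the infimum of the $\ell^1$ lengths of the paths in $C(\mathbf x)$ from $\mathbf x$ to a state of gap at most $10^{-5}\gamma(\mathbf x)$.

An ascent sequence from $\mathbf x$ stays in $C(\mathbf x)$, together with its segments, and each segment has length at most 2. So it needs at least $L(\mathbf x)/2$ steps to reduce the gap by the factor $10^5$. If $\mathbf x$ is forced to $\mathbf x^*$ and all accumulation points of the sequence are equilibria, then the sequence converges to $\mathbf x^*$.

This last condition holds for InImDyn with the pure strategy selection function [1, proof of Theorem 4]. It also holds for the discrete replicator dynamics started in the interior of $\Delta$ and applied to the positive matrix $A+\mathbf 1\mathbf 1^\top$, which has the same gaps and equilibria as the affinity matrix $A$. Indeed, these orbits satisfy (1) and converge [15], and a strategy earning more than average at the limit would grow geometrically.

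## 3 Rectifier Networks and Their Energies

A *network* consists of gates $1,\dots,D$, where gate $i$ has a value $u_i\ge0$ and an *argument*

$$\ell_i(\mathbf u)=b_i+\sum_j\omega_{ij}u_j .$$

We require that $\omega_{ij}$ and $3b_i$ are integers, that $|b_i|\le1$, and that all row and column sums of $(|\omega_{ij}|)$ are at most 12. There is an arc $j\to i$ if $\omega_{ij}\ne0$, and directed cycles are allowed.

Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. A vector $\mathbf u\ge0$ is an *$\eta$-solution* if $|u_i-\ell_i(\mathbf u)_+|\le\eta$ for all $i$, and an *exact solution* if this holds with $\eta=0$. Gate $i$ is *dead* if $\ell_i(\mathbf u)\le-1/4$.

We give each gate three variables and work on the scaled simplex

$$Z=\Big\{\mathbf z=(\mathbf u,\mathbf v,\mathbf w)\in\mathbb R_+^{3D}:\ \sum_i(u_i+v_i+w_i)=20D\Big\}.$$

The *mass* and the *residual* of gate $i$ are the linear forms

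$$m_i=\frac{u_i+v_i+w_i}{20},\qquad r_i=u_i-v_i-b_im_i-\sum_j\omega_{ij}u_j .$$

Two distinct gates are *neighbors* if their variables occur in a common residual. Each gate $i$ has $\deg_i\le169$ neighbors. For an integer constant $\Lambda\ge1$ chosen below, let $G_{ij}=\Lambda$ for neighbors, $G_{ii}=\Lambda(339-\deg_i)$, and $G_{ij}=0$ otherwise. Then $G$ has constant row sums, and $G\succeq I$ by diagonal dominance. The *energy* of the network is

$$E(\mathbf z)=\sum_ir_i^2+\sum_iu_iv_i+(\mathbf m-\mathbf 1)^\top G(\mathbf m-\mathbf 1)\ \ge0 .\tag{2}$$

**Lemma 1.** *For a suitable $\Lambda$ there is a symmetric nonnegative integer matrix $Q$ with positive diagonal such that $\mathbf z^\top Q\mathbf z-3600E(\mathbf z)$ is constant on $Z$. The row sums of $Q$ are bounded by an absolute constant $\rho_0$.*

*Proof.* On $Z$ we have $\sum_i m_i=D$, so the last term of (2) differs from $\mathbf m^\top G\mathbf m$ by a constant. Let $Q$ be 3600 times the matrix of the form $\sum r_i^2+\sum u_iv_i+\mathbf m^\top G\mathbf m$. It is integral. The first two sums contribute bounded entries, and only between variables of equal or neighboring gates. A large constant $\Lambda$ makes all entries in these positions positive, and every other entry is zero. ∎

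The next result shows that feedback creates no spurious KKT points of low energy, as long as every cycle is interrupted somewhere.

**Lemma 2.** *Let $\tau\le1/200$ and let $\mathbf z\in Z$ satisfy $E(\mathbf z)\le\tau^2$.*

*(a) The vector $\mathbf u$ is a $3\tau$-solution.*

*(b) Suppose that $|\ell_i(\mathbf u)|\le15$ for all $i$, that every directed cycle contains a dead gate, and that $\mathbf z$ is a KKT point of $\min_ZE$. Then $E(\mathbf z)=0$, and $\mathbf u$ is an exact solution that determines $\mathbf z$. If no $\ell_i(\mathbf u)$ vanishes, the KKT inequalities are strict outside the support of $\mathbf z$.*

*Proof.* Each of $|r_i|$, $|m_i-1|$ and $\min(u_i,v_i)$ is at most $\tau$. Hence $|u_i-v_i-\ell_i(\mathbf u)|\le2\tau$, and

$$|u_i-\ell_i(\mathbf u)_+|\le3\tau,\qquad|v_i-\ell_i(\mathbf u)_-|\le3\tau .$$

This proves (a).

In (b) we have $u_i+v_i\le15+6\tau<20m_i$, so $w_i>0$. Thus every $\partial E/\partial w_i$ equals the multiplier of the equality constraint. Subtracting it from the other two partial derivatives of gate $i$ gives

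$$U_i:=2r_i+v_i-2\sum_j\omega_{ji}r_j\ge0,\qquad V_i:=u_i-2r_i\ge0,\qquad u_iU_i=v_iV_i=0 .$$

If gate $i$ is dead, then $v_i\ge1/4-3\tau$ and $U_i\ge1/4-29\tau>0$. So $u_i=0$ and $V_i=0$, whence $r_i=0$.

Suppose next that all successors of $i$ have zero residual, so that $U_i=2r_i+v_i$. If $r_i>0$, then $U_i>0$, so $u_i=0$ and $V_i<0$. If $r_i<0$, then $V_i>0$, so $v_i=0$ and $U_i<0$. Both are impossible, and again $r_i=0$.

Consequently, a gate with nonzero residual is not dead and has a successor with nonzero residual. Following such successors would produce a cycle without a dead gate. Hence all residuals vanish, and $u_iv_i=u_iU_i=0$.

The equality of the derivatives $\partial E/\partial w_i$ now says that $G(\mathbf m-\mathbf 1)$ is a multiple of $\mathbf 1$. The same is then true of $\mathbf m-\mathbf 1$, whose entries sum to zero, so $\mathbf m=\mathbf 1$. Therefore $E(\mathbf z)=0$, and

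$$u_i=\ell_i(\mathbf u)_+,\qquad v_i=\ell_i(\mathbf u)_-,\qquad w_i=20-u_i-v_i .$$

The last assertion follows from $U_i=v_i$ and $V_i=u_i$. ∎

## 4 A Network That Iterates a Permutation

Let $f$ be a permutation of $\{0,1\}^h$. Assume that $f$ and $f^{-1}$ are given by circuits of NOR gates with one or two inputs, of total size $S\ge h$. Fix $a\in\{0,1\}^h$ and an even $d\ge4$, and put

$$a_j=f^j(a)\ \ (j\in\mathbb Z),\qquad j_d=\frac{2^{d-2}-1}{3},$$

$$J=\lceil\log_2(1500d)\rceil,\qquad\tau=2^{-J},\qquad\eta=3\tau\le\frac1{500d}.$$

Our network has two parts: a clock that makes exponentially many turns, and a pair of registers that applies $f$ once per turn.

### 4.1 The Clock

We begin with gates $y_0,\dots,y_J$. The argument of $y_0$ is $1/3$, and that of $y_k$ is $1-2y_{k-1}$. Put $t=y_J$. In an $\eta$-solution $0\le t\le1+\eta$, and in an exact solution $t=1/3$.

For $\zeta\in\mathbb R^2\setminus\{0\}$, let $\theta(\zeta)\in\mathbb R/\mathbb Z$ be the fraction of the perimeter of the unit $\ell^1$ sphere that lies counterclockwise from $(1,0)$ to $\zeta/\|\zeta\|_1$. Thus $\theta(1-t,t)=t/4$ for $t\in[0,1]$. The map

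$$\Phi(c,s)=\big(|c|-|s|,\ |c+s|-|c-s|\big)$$

preserves the $\ell^1$ norm and doubles $\theta$. Indeed, it is positively homogeneous, it sends $(1-t,t)$ to $(1-2t,\,1-|1-2t|)$ for $t\in[0,1]$, and $\Phi(-s,c)=-\Phi(c,s)$.

Set $\zeta_0=(1-t,t)$. Given $\zeta_k=(c_k,s_k)$ with $k<d$, add eight gates with arguments

$$\pm c_k,\qquad\pm s_k,\qquad\pm(c_k+s_k),\qquad\pm(c_k-s_k).$$

Define $\zeta_{k+1}$ by the formula for $\Phi(\zeta_k)$, replacing each absolute value by the sum of the two corresponding gate values. Finally, write $(c,s)=\zeta_d$ and add four *control gates* with arguments $\pm3c$ and $\pm3s$.

**Lemma 3.** *In every $\eta$-solution, $0.9\le\|\zeta_k\|_1\le1.1$ for all $k$. There is a continuous real function $\Theta$ on the set of $\eta$-solutions with*

$$\Theta\equiv\theta(\zeta_d)\pmod1,\qquad|\Theta-2^d\Theta_0|\le2^d/100,$$

*where $\Theta_0\in[0,1/2)$ represents $\theta(\zeta_0)$. If $\zeta_{k+1}=\Phi(\zeta_k)$ for all $k$, then $\Theta=2^d\Theta_0$.*

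*Proof.* We have $\|\zeta_{k+1}-\Phi(\zeta_k)\|_1\le8\eta$, so all the norms are within $(2+8d)\eta\le1/50$ of 1. After normalization, $\zeta_{k+1}$ and $\Phi(\zeta_k)$ are at distance at most $18\eta$. On the unit sphere, the distance in $\theta$ is at most a quarter of the $\ell^1$ distance. Hence $\theta(\zeta_{k+1})$ is within $5\eta\le1/100$ of $2\theta(\zeta_k)$.

Let $\Theta_{k+1}$ be the representative of $\theta(\zeta_{k+1})$ nearest to $2\Theta_k$. It depends continuously on the solution, and $\Theta=\Theta_d$ has the stated properties. ∎

### 4.2 The Registers

A *NOR gate* is a gate whose argument is 1 minus twice the sum of its one or two inputs. Call a value *low* if it is at most $1/20$, *high* if it is at least $7/10$, and *definite* in either case. We read low as 0 and high as 1.

A NOR gate is *settled* if it has a high input or if all its inputs are low. In an $\eta$-solution, a gate of the first kind is dead and has value less than $1/20$. A gate of the second kind has value greater than $7/10$, so every NOR gate reading it is dead. We record the consequences.

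- (N1) An acyclic NOR circuit with definite inputs computes its Boolean function, and all its gates are settled.
- (N2) A settled gate is low or high with strict inequality.
- (N3) A cycle of NOR gates through a settled gate contains a dead gate.

For $\ell\in\{\pm3c,\pm3s\}$, let $\alpha$ and $\beta$ be the control gates with arguments $-\ell$ and $\ell$. At least one of them is low. Define the *selector*

$$[\ell;\,x,\,x']=\operatorname{NOR}\big(\operatorname{NOR}(\alpha,x),\operatorname{NOR}(\beta,x')\big).$$

Checking the two possible bits gives the following rules.

- (S1) If $\ell\ge1$, the gate reading $x'$ is dead. If in addition $x$ is definite, the output is settled with the bit of $x$. For $\ell\le-1$ the same holds with $x$ and $x'$ exchanged.
- (S2) If $x$ and $x'$ are definite with the same bit, the output is settled with that bit, whatever the value of $\ell$.

The *registers* $X$ and $Y$ consist of $h$ gates each. They are the output gates of the outer selectors in the bitwise feedback equations

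$$X=\big[3s;\ X,\ [3c;\,Y,\,f^{-1}(Y)]\big],\qquad Y=\big[-3s;\ Y,\ [3c;\,X,\,f(X)]\big].\tag{3}$$

We reduce the fan-out of control and NOR gates to two by inserting trees of double negations. These transmit low and high values, so the rules above remain valid.

The result is a network in the sense of Section 3, with $D=O(S+d)$ gates. Every cycle consists of NOR gates and passes through a register gate. In an $\eta$-solution all values are at most 3.4, and all arguments are at most 15 in absolute value.

For $q\in\mathbb Z$, let $O_q$ be the relatively open set of $\eta$-solutions with $|\Theta-q/4|<3/20$. These sets cover all $\eta$-solutions, and only consecutive ones can meet. Lemma 3 gives the inequalities in the second column below, since $0.9\,(1-4\cdot3/20)>1/3$. The third column defines a property $P_q$, where an equality means that the register is definite with the given bits.

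| $q$ | on $O_q$ | property $P_q$ |
|---|---|---|
| $4j$ | $3c\ge1$ | $X=a_j$ and $Y=a_j$ |
| $4j+1$ | $3s\ge1$ | $X=a_j$ |
| $4j+2$ | $3c\le-1$ | $X=a_j$ and $Y=a_{j+1}$ |
| $4j+3$ | $3s\le-1$ | $Y=a_{j+1}$ |

Call an $\eta$-solution *legal* if it satisfies $P_q$ for every $O_q$ that contains it.

**Lemma 4.** *The legal solutions form an open and closed subset of the $\eta$-solutions. In a legal solution every cycle contains a dead gate.*

*Proof.* Suppose that $P_q$ holds at a point of $O_q$. We claim that every register named in $P_q$ is settled with the stated bits. For odd $q$, its outer selector in (3) selects the register itself, and (S1) applies. For even $q$, rules (N1) and (S1) show that both data inputs of each outer selector carry the stated bits, and (S2) applies. By (N2), $P_q$ is thus an open condition on $O_q$. It is also a closed one, by the definition of low and high.

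Next, $P_q$ and $P_{q+1}$ are equivalent on $O_q\cap O_{q+1}$. The property with even index contains the one with odd index. Conversely, assume the one with odd index. For $q\equiv0,1,2,3\pmod4$, rules (N1) and (S1) applied to (3) give, respectively,

$$Y=X,\qquad Y=f(X),\qquad X=f^{-1}(Y),\qquad X=Y.$$

In each case this is the missing half of the other property. Hence legality is locally constant, which is the first assertion.

By (N3), a cycle through a register named in $P_q$ contains a dead gate. For even $q$ this covers all cycles. For $q=4j+1$, a cycle avoiding $X$ must enter $Y$ through the first data input of its outer selector, because the second depends only on $X$ and the clock. The gate reading that first input is dead by (S1). The case $q=4j+3$ is symmetric. ∎

### 4.3 The Channel

We now define the starting point. Put $y_k=(1-(-2)^{k-J})/3$. Then $y_k=1-2y_{k-1}\ge0$ for $k\ge1$, while $t=0$ and $|y_0-1/3|=\tau/3$. Put $X=Y=a$ and evaluate all remaining gates exactly, so that $\zeta_k=(1,0)$ for all $k$. By (S1) and (S2), equations (3) hold exactly.

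Complete these values to a point $\mathbf z^0\in Z$ by setting $v_i=\ell_i(\mathbf u)_-$ and $w_i=20-u_i-v_i$. Only the residual of $y_0$ contributes to the energy, and so

$$E(\mathbf z^0)=\tau^2/9 .$$

Let $\mathcal C$ be the connected component of $\{\mathbf z\in Z:E(\mathbf z)\le\tau^2\}$ that contains $\mathbf z^0$.

**Proposition 1.** *(a) $\mathcal C$ contains exactly one KKT point $\mathbf z^*$ of $\min_ZE$. It has zero energy, its KKT inequalities are strict outside its support, and its register $X$ is exactly the 0/1 vector $a_{j_d}$. Some coordinate is positive in $\mathbf z^0$ and zero in $\mathbf z^*$.*

*(b) Every path in $\mathcal C$ from $\mathbf z^0$ to a point of energy at most $10^{-4}E(\mathbf z^0)$ has $\ell^1$ length at least $2^{d-2}$.*

*Proof.* By Lemma 2(a), every point of $\mathcal C$ gives an $\eta$-solution. At $\mathbf z^0$ we have $\Theta=0$ and $P_0$ holds. So all these solutions are legal by Lemma 4, and Lemma 2(b) applies to every KKT point in $\mathcal C$. At least one such point exists, namely a minimizer of $E$ over $\mathcal C$.

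Any such point gives an exact solution. Hence $t=1/3$ and $\{|c_k|,|s_k|\}=\{1/3,2/3\}$ for all $k$, so no clock argument vanishes. Also $\Theta=2^d/12=j_d+1/3$ and $(c,s)=(-1/3,2/3)$. The solution lies in $O_{4j_d+1}$, so $X$ has the bits of $a_{j_d}$. By (S1), $Y$ has the bits of $f(a_{j_d})$.

By (N1), all NOR gates are therefore settled, and their bits are determined. In an exact solution the low ones equal 0, being dead. The low control gates also equal 0, so the high NOR gates equal 1. Thus the solution is unique, and every NOR argument is 1 or at most $-1$. The control gate with argument $3c$ has value 3 in $\mathbf z^0$ and 0 in $\mathbf z^*$. This proves (a).

For (b), the endpoint has energy at most $(\tau/300)^2$, so it gives a $(\tau/100)$-solution. Errors at most double along the gates $y_k$, whence $|t-1/3|\le2^{J+1}\tau/100=1/50$. By Lemma 3,

$$\Theta\ge2^d\Big(\frac14\Big(\frac13-\frac1{50}\Big)-\frac1{100}\Big)>2^{d-4}.$$

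Along the path, $\Theta$ therefore passes in order through $0,\frac12,1,\dots,2^{d-4}$. The control gate with argument $3c$ exceeds 2.6 at the integers and is at most $\eta$ at the other points of this list. So one coordinate changes by more than 2 at least $2^{d-3}$ times. ∎

## 5 From StQPs to Three-Valued Graphs

We now replace each variable by a block of vertices, and each entry of $Q$ by a regular pseudorandom graph between two blocks. The eigenvalue estimate below is the standard one for points and lines over a finite field.

**Lemma 5.** *Let $Q$ be a symmetric nonnegative integer matrix of order $\nu$, with positive diagonal and row sums at most $\rho$, where $\rho\ge2$. Let $p>\rho^2$ be a prime, $K=2p$ and $M=p^2-1$. There is an explicit affinity matrix $A$ on $\nu$ blocks of $M$ vertices, with off-diagonal entries in $\{K-1,K\}$, such that*

$$\pi(\mathbf x)=K-\frac KM\,\xi^\top Q\xi-R(\mathbf x),\qquad0\le R(\mathbf x)\le2K\|\mathbf x\|_2^2,\tag{4}$$

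*where $\xi$ is the vector of block sums of $\mathbf x\in\Delta$. Every equilibrium is constant on blocks. If $\mathbf x$ is constant on blocks, then $R(\mathbf x)=0$ and each vertex of block $i$ earns $K-(K/M)(Q\xi)_i$.*

*Proof.* Index each block by $\mathbb F_p^2\setminus\{0\}$. For $k\in\mathbb F_p\setminus\{0\}$, let $B_k$ be the 0/1 matrix with $B_k(g,g')=1$ exactly when $\det(g,g')=k$. It has zero diagonal, its row and column sums equal $p$, and $B_k^\top=B_{-k}$. Counting the solutions of two linear equations gives

$$B_kB_k^\top=pI+\mathbf 1\mathbf 1^\top-T,$$

where $T\succeq0$ is the 0/1 matrix of the equivalence relation of proportionality. Hence $B_k$ has norm at most $\sqrt p$ on $\mathbf 1^\perp$.

Let $W=Q-I$, and let $H$ have the blocks

$$H_{ij}=\sum_{k=1}^{W_{ij}}(B_k+B_{-k}).$$

Since $2W_{ij}<p$, the matrix $H$ is symmetric and 0/1, with zero diagonal. Put $A=K\mathbf 1\mathbf 1^\top-KI-H$.

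Write $\mathbf x=\bar{\mathbf x}+\mathbf y$, where $\bar{\mathbf x}$ is constant on blocks and $\mathbf y$ has zero block sums. The matrix $KI+H$ preserves these two orthogonal subspaces, and $(KI+H)\bar{\mathbf x}$ equals $(K/M)(Q\xi)_i$ on block $i$. This gives the formula for the earnings, and the identity in (4) with $R(\mathbf x)=\mathbf y^\top(KI+H)\mathbf y$. For $\mathbf y\ne0$,

$$|\mathbf y^\top H\mathbf y|\le2\sqrt p\sum_{i,j}W_{ij}\|\mathbf y_i\|_2\|\mathbf y_j\|_2\le2\rho\sqrt p\,\|\mathbf y\|_2^2<K\|\mathbf y\|_2^2 .$$

Hence $0<R(\mathbf x)\le2K\|\mathbf x\|_2^2$. In this case $(\bar{\mathbf x}-\mathbf x)^\top A\mathbf x=R(\mathbf x)>0$, so $\mathbf x$ is not an equilibrium. ∎

In particular, the equilibria of $A$ are exactly the block-constant states for which $\xi$ is a KKT point of $\min\xi^\top Q\xi$ over the simplex.

## 6 Lower Bounds for All Selection Functions

### 6.1 A Prescribed Starting State

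**Theorem 1.** *There is an absolute constant $K$ with the following property. Given $f,a,d$ as in Section 4, one can compute in time polynomial in $S+d$ an affinity matrix of order $n=O(S+d)$ with off-diagonal entries in $\{K-1,K\}$, a state $\mathbf x^0$, and vertices $i_1,\dots,i_h$, such that:*

*(a) $\mathbf x^0$ is forced to a state $\mathbf x^*$;*

*(b) $i_k\in\sigma(\mathbf x^*)$ if and only if the $k$th bit of $f^{j_d}(a)$ is 1;*

*(c) $L(\mathbf x^0)\ge2^d/O(S+d)$ and $\gamma(\mathbf x^0)=\Omega(n^{-4})$.*

*Proof.* Apply Lemma 1 to the network of Section 4, and then Lemma 5 with a fixed prime $p>\rho_0^2$. Put $\mathbf z(\mathbf x)=20D\xi$. Since $\min_ZE=0$, equation (4) gives

$$\gamma(\mathbf x)=\frac{9K}{MD^2}E(\mathbf z(\mathbf x))+R(\mathbf x).\tag{5}$$

Let $\mathbf x^0$ and $\mathbf x^*$ be the block-constant states corresponding to $\mathbf z^0$ and $\mathbf z^*$. By (5), the image of the connected set $C(\mathbf x^0)$ lies in $\mathcal C$. By Lemma 5 and Proposition 1(a), any equilibrium in $C(\mathbf x^0)$ equals $\mathbf x^*$, and we know that there is one.

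The state $\mathbf x^*$ has zero gap, and all vertices outside its support earn strictly less than average. It is a strict local maximizer, since any other nearby maximizer would be a second equilibrium in the channel. This proves (a).

For (b), take $i_k$ in the block of the variable $u$ of the $k$th gate of $X$.

The map $\mathbf x\mapsto\mathbf z(\mathbf x)$ expands $\ell^1$ lengths by at most $20D$. So (5) and Proposition 1(b) give $L(\mathbf x^0)\ge2^d/(80D)$. Finally, $\gamma(\mathbf x^0)=K\tau^2/(MD^2)$ and $\tau=\Theta(1/d)$. ∎

Taking for $f$ the identity on one bit, we obtain $n=\Theta(d)$ and the following bound.

**Corollary 1.** *For infinitely many $n$ there are an affinity matrix of order $n$, with entries in the fixed set $\{0,K-1,K\}$, and a starting state from which InImDyn, with any selection function, needs $2^{\Omega(n)}$ steps to reach an equilibrium or to reduce the gap by the factor $10^5$. The same holds for every ascent sequence.*

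The bound concerns the payoff gap, at an accuracy that is only inverse polynomial in $n$. A stopping rule based on the violation of the equilibrium conditions, such as the one in [1], may halt much earlier, part of the way along the channel.

### 6.2 The Barycenter and Random Starting States

**Theorem 2.** *Given $f,a,d$ as in Section 4 and $\varepsilon\in(0,1)$, one can compute in time polynomial in $S+d$ and $1/\varepsilon$ an affinity matrix of some order $n$, with off-diagonal entries in $\{K-1,K\}$ and $K=O(\sqrt n)$, and vertices $i_1,\dots,i_h$, with the following property. The barycenter, and all states outside a set of relative volume at most $\varepsilon$, are forced to one and the same state $\mathbf x^*$, which satisfies Theorem 1(b). Each of these starting states $\mathbf x$ has $L(\mathbf x)\ge2^d/O(S+d)-2$.*

*Proof.* Let $Q$, of order $\nu=3D$, be as in the previous proof. Put $\xi^0=\mathbf z^0/(20D)$ and $\xi^*=\mathbf z^*/(20D)$. On the simplex of $\mathbb R^\nu$ define

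$$e(\xi)=\xi^\top Q\xi-\xi^{*\top}Q\xi^*=9E(20D\xi)/D^2,\qquad e_0=e(\xi^0)=\tau^2/D^2 .$$

Up to scaling, $\mathcal C$ is the component of $\{e\le9e_0\}$ that contains $\xi^0$.

We add $N=\lceil(4\rho_0\nu+4)/(\varepsilon e_0)\rceil$ pure strategies, each of which plays the mixed strategy $\xi^0$. That is, we put

$$V=[\,I\mid\xi^0\ \cdots\ \xi^0\,],\qquad Q'=\kappa^2V^\top QV,$$

where $\kappa=60D\,2^J$ is a common denominator of the entries of $\xi^0$. The matrix $Q'$ is integral and nonnegative, with positive diagonal and polynomially bounded row sums. Apply Lemma 5 to $Q'$ with the least admissible prime. Then $n=(\nu+N)M$ is polynomially bounded and $K=O(\sqrt n)$. If $\xi'$ denotes the block sums of $\mathbf x$, then (4) gives

$$e(V\xi')\le\frac{M}{K\kappa^2}\gamma(\mathbf x)\le e(V\xi')+2M\|\mathbf x\|_2^2 .\tag{6}$$

Let $\mu$ be the mass of $\mathbf x$ on the first $\nu$ blocks, and put $F(\mathbf x)=4\rho_0\mu+2M\|\mathbf x\|_2^2$. For $\mathbf x$ uniform on $\Delta$ we have $\mathbb E\mu\le\nu/N$ and $\mathbb E\|\mathbf x\|_2^2=2/(n+1)$, so $\mathbb EF\le\varepsilon e_0$. By Markov's inequality, $F\le e_0$ outside a set of relative volume at most $\varepsilon$. Since $F$ is convex, $F\le e_0$ also holds at the barycenter.

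Fix an interior state $\mathbf x$ with $F(\mathbf x)\le e_0$. We have $\|V\xi'-\xi^0\|_1\le2\mu$, and $e$ is $2\rho_0$-Lipschitz in $\ell^1$. So $e\le e_0+4\rho_0\mu\le2e_0$ on the segment $[\xi^0,V\xi']$, and the right-hand side of (6) is at most $2e_0$. Hence $V\xi'$ lies in the scaled copy of $\mathcal C$.

Suppose that an equilibrium has its image in this copy. The image is a KKT point for $Q$, because $V$ maps one simplex onto the other, so it equals $\xi^*$. Since $\xi^0$ has a positive coordinate where $\xi^*$ vanishes, the added strategies carry no mass. For the same reason they earn strictly less than average. Thus there is only one such equilibrium $\mathbf x^*$, and it lies on the boundary of $\Delta$. In particular, $\gamma(\mathbf x)>0$.

By (6), the image of $C(\mathbf x)$ lies in $\{e\le4e_0\}$, and hence in the scaled copy of $\mathcal C$. As in Theorem 1, it follows that $\mathbf x$ is forced to $\mathbf x^*$, and the vertices $i_k$ are chosen as before.

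A state of gap at most $10^{-5}\gamma(\mathbf x)$ has $e\le10^{-4}e_0$ at its image. The map $\mathbf x\mapsto V\xi'$ does not expand $\ell^1$ lengths. Prefixing the segment $[\xi^0,V\xi']$ to the image of a path and applying Proposition 1(b), we get $L(\mathbf x)\ge2^d/(80D)-2$. ∎

With $f$ the identity on one bit and $\varepsilon=1/d$, we have $n=d^{O(1)}$. So every ascent sequence from the barycenter, or from all but a vanishing fraction of the simplex, needs $2^{n^{\Omega(1)}}$ steps to reduce the gap by the factor $10^5$.

### 6.3 Predicting the Dominant Set

Consider the following *prediction problem*. We are given a rational affinity matrix, a vertex $i$, and a rational state $\mathbf x$ that is promised to be forced to some $\mathbf x^*$. The question is whether $i\in\sigma(\mathbf x^*)$.

**Theorem 3.** *The prediction problem is PSPACE-complete. It remains so for entries in a fixed set $\{0,K-1,K\}$. It also remains so when $\mathbf x$ is the barycenter and the entries lie in $\{0,K-1,K\}$ with $K=O(\sqrt n)$.*

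*Proof.* The equilibria with a given support form a convex set on which $\pi$ is constant. If this set is nonempty, linear programming yields a point of it with polynomial bit size. Whether two given points lie in the same component of a semialgebraic set can be decided in polynomial space [16]. Enumerating the supports thus solves the problem in polynomial space.

For hardness we pass from reversible machines to permutations in the usual way (cf. [17]). Every language in PSPACE is decided by a reversible machine in polynomial space [14]. From an input we therefore obtain an initial string and a partial injection $g$ of $\{0,1\}^b$, with polynomial-size circuits for $g$ and $g^{-1}$. The orbit of the initial string ends, after fewer than $2^b$ steps, at a string whose first bit is the answer.

Let $d$ be the least even integer with $d\ge b+4$, so that $2^b\le j_d<2^d$. Append a $d$-bit counter, and define a partial injection $g'$ by

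$$g'(x,0)=(g(x),0)\quad\text{if $g(x)$ is defined},$$

$$g'(x,k)=(x,k+1)\quad\text{if $g(x)$ is undefined and }k<2^d-1.$$

Append also a direction bit. Let $f$ apply $g'$ or its inverse according to this bit, and flip the bit instead when the required step is undefined. Then $f$ is a permutation, and $f$ and $f^{-1}$ have polynomial-size circuits.

Let $a$ be the initial string with counter zero and forward direction. The first bit of $f^{j_d}(a)$ is the answer, and Theorems 1 and 2 complete the two reductions. ∎

By Section 2, it is therefore PSPACE-hard to decide whether a vertex belongs to the dominant set to which InImDyn, with the pure strategy selection function, converges from the barycenter. No other selection function that converges to equilibria changes the answer on these instances. Likewise, fix $\varepsilon<1/2$ and consider the replicator dynamics with a positive symmetric payoff matrix and a uniformly random start. It is PSPACE-hard to decide whether a given strategy survives with probability at least $1-\varepsilon$ or at most $\varepsilon$.

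These statements concern the dominant set that the dynamics selects. They do not assert that it is hard to find some dominant set by other means.

## 7 Upper Bounds

We conclude by showing that neither the order of the exponent in Corollary 1 nor, for ascent sequences, the number of affinity values can be improved. The first argument is the classical one for active-set methods.

**Proposition 2.** *For every symmetric matrix of order $n$ there is a selection function with which InImDyn reaches an equilibrium from every state within $3\cdot2^n+n$ steps.*

*Proof.* Call $\mathbf x$ *balanced* if $(A\mathbf x)_i$ is constant on $\sigma(\mathbf x)$. Balanced states $\mathbf x,\mathbf y$ with equal supports satisfy $\pi(\mathbf x)=\mathbf y^\top A\mathbf x=\pi(\mathbf y)$. Since the payoff increases strictly, a trajectory visits fewer than $2^n$ balanced states. At a balanced state that is not an equilibrium, select an infective pure strategy. This enlarges the support by at most one element.

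At an unbalanced state, consider the directions $\mathbf d$ parallel to the face of $\sigma(\mathbf x)$. If one of them has $\mathbf d^\top A\mathbf x>0$ and $\mathbf d^\top A\mathbf d\ge0$, select the point where it leaves the face.

Otherwise $\mathbf d^\top A\mathbf d<0$ whenever $\mathbf d^\top A\mathbf x\ne0$. Then $\pi$ is concave on the affine hull of the face and has zero slope along its null directions, so it has a maximizer $\hat{\mathbf x}$ there. Select the last point of $[\mathbf x,\hat{\mathbf x}]$ that lies in $\Delta$.

In both cases the selected point is infective and the step reaches it. Either the support shrinks or the new state is balanced. So at most $2^n$ steps start at a balanced state, at most $2^n$ end at one, and at most $n+2^n$ shrink the support. ∎

An affinity matrix with only two values is a multiple of an adjacency matrix. For these, the argument of Motzkin and Straus [18] gives short paths.

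**Proposition 3.** *If $A$ is a 0/1 affinity matrix, then from every state there is an ascent sequence that reaches an equilibrium in at most $n$ steps. For such matrices the prediction problem can be solved in polynomial time.*

*Proof.* If $i,j\in\sigma(\mathbf x)$ are distinct and nonadjacent, then $\pi$ is linear in the direction that transfers mass between them. Move all their mass to one that earns at least as much as the other. After at most $n-1$ such steps the support is a clique.

Extend this clique to a maximal one. On the corresponding face $\pi(\mathbf x)=1-\|\mathbf x\|_2^2$, so the step to the barycenter of the face satisfies (1). That point is an equilibrium by maximality.

The sequence can be computed in polynomial time. If the starting state is forced to $\mathbf x^*$, it ends at $\mathbf x^*$. ∎
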